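# On Neural Networks as Smooth Limits of Tree-Structured Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid deep neural network (DNN) can be unrolled into a tree-structured probabilistic graphical model (PGM) by giving each node $L$ private copies of each parent and dividing the weights by $L$. Li et al. (2024) showed that as $L\to\infty$, the marginals of this PGM converge to the activations of the DNN, and its likelihood gradient converges to the one computed by backpropagation. We give a short proof of both statements. We write down the joint distribution of the PGM at every finite $L$ and verify the formula by comparing coefficients. Its factors are smooth in the weights and in $1/L$, including at $1/L=0$, so both theorems follow by continuity. The same argument gives the rate $O(1/L)$ and the convergence of all higher derivatives.

## 1 Introduction

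Deep neural networks (DNNs) compute a number at every hidden node, whereas probabilistic graphical models (PGMs) assign a joint distribution to their hidden nodes. Li et al. (2024) connected the two by constructing, for any sigmoid DNN, a family of tree-structured Markov networks indexed by a number of copies $L$. Their main result has two parts: in the limit of large $L$, exact inference reproduces the forward pass, and the likelihood gradient reproduces backpropagation.

Their proof of the first part uses variable elimination, l'Hôpital's rule, and an estimate of the message returning from a node's child. The second part takes a separate and much longer calculation. It starts from the gradient formula for conditional random fields, factors differences of conditional probabilities by induction along a path, counts the copies of that path, and compares the total with backpropagation.

In this paper, we obtain both parts from one identity for the joint distribution. This has three benefits:

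- No inference algorithm is run and no partition function is computed. The identity is checked by reading off one coefficient.
- Neither gradient is computed. The two log-likelihoods are values of one smooth function, at $1/L$ and at $0$.
- The same finite $L$ is used in all layers at once. The original calculation inserts the limiting messages of earlier layers before taking the limit in the current layer, and we have no such step to justify.

The proof occupies Appendices A and B and uses only elementary calculus and probability. We know of no earlier proof of the two theorems besides the original one, which Thomson and Page (2023) also rely on.

The ingredients have precedents. It is classical that a Markov network on a tree can be directed away from a root (Pearl, 1988), and Wainwright et al. (2003) develop the view of inference as such a change of factorization. Our recursion (3) is the inward pass of belief propagation in log-odds form, and one step of it appears, exponentiated, in Appendix C of Li et al. It is also the binary feed-forward case of the power-mean messages of Hershey et al. (2014), who noted that these tend to the sigmoid update. Writing a difference quotient as an integral to see that it is smooth is the device of Hadamard's lemma. Our contribution is to combine these observations so that the probability theorem and the gradient theorem become consequences of the same fact.

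Related work treats the forward pass as approximate inference (Shekhovtsov et al., 2018; Shen and Cremers, 2020), or recovers backpropagation from weak feedback (Xie and Seung, 2003) or from belief propagation (Eaton, 2022). Those results concern different models, and we do not use them.

## 2 Background: Sigmoid Networks and Markov Networks

Let $\sigma(s)=e^s/(1+e^s)$, which is the derivative of $\log(1+e^s)$. The Bernoulli distribution with log-odds $s$ is

$$B(z\mid s)=\frac{e^{sz}}{1+e^s},\qquad z\in\{0,1\}.$$

A DNN is any finite directed acyclic graph with edge weights $w_{uv}$. Its inputs $j$ have no parents and carry fixed real values $x_j$. We call the other nodes *units*. The units without children are the *outputs*, and the rest are *hidden*. For a unit $v$ with bias $b_v$, let $\mathrm{pa}(v)$ be the set of its parents that are units, and collect the remaining terms in

$$\beta_v=b_v+\sum_{\text{inputs } j\to v}w_{jv}x_j.$$

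The forward pass computes the activations $\sigma(p_v)$ from

$$p_v=\beta_v+\sum_{u\in \mathrm{pa}(v)}w_{uv}\,\sigma(p_u).\tag{1}$$

Given binary labels $y_o$ at the outputs, the cross-entropy loss is $C(\theta)=-\sum_o\log B(y_o\mid p_o)$. Here $\theta$ is the vector of weights and biases. Edges may skip layers, and several edges may share a coordinate of $\theta$.

In the Markov networks we consider, an edge of weight $w$ between variables $z$ and $z'$ has potential $e^{wzz'}$, and a bias $b$ at $z$ has potential $e^{bz}$. The probability of a configuration is proportional to the product of the potentials.

## 3 The Construction and Factorization of the Tree-structured PGM

The two steps of the construction of Li et al. can be carried out together. Fix an integer $L\ge1$ and put $\varepsilon=1/L$.

a. Start with one copy of each output. These copies are the *roots*.

b. To each copy of a unit $v$, attach $L$ new copies of each parent $u$ of $v$, by edges of weight $w_{uv}/L$. Repeat on the new copies.

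c. Clamp every copy of an input $j$ to $x_j$. Give every copy $i$ of a unit the bias of that unit and a variable $z_i\in\{0,1\}$.

The result is a forest in which every copy $i$ other than a root has exactly one child $c(i)$. If $i$ is a copy of a unit $u$, write $\beta_i=\beta_u$. If moreover $c(i)$ is a copy of $v$, write $w_i=w_{uv}$. At a root, set $w_i=0$ and $z_{c(i)}=0$. The $L$ copies of an input together contribute its original weight, so the Markov network on this forest is

$$P_L(z\mid x)\ \propto\ \exp\sum_i\big(\beta_i z_i+\varepsilon w_i z_i z_{c(i)}\big),\tag{2}$$

where $i$ runs over the copies of units.

The idea is to generate a sample from the outputs toward the inputs. In that direction each variable depends on just one previously drawn variable, through a weight of order $\varepsilon$. The required log-odds come from a deformed forward pass on the original DNN, defined for every real $\varepsilon$ by

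$$s_v(\varepsilon)=\beta_v+\sum_{u\in \mathrm{pa}(v)}\int_0^{w_{uv}}\sigma\big(s_u(\varepsilon)+\varepsilon t\big)\,dt.\tag{3}$$

Write $s_i=s_v(1/L)$ when $i$ is a copy of $v$. Appendix A proves the following.

**Lemma (Reversed Factorization).** *Each $s_v$ is infinitely differentiable jointly in $(\varepsilon,\theta)$, and $s_v(0)=p_v$. For every $L\geq 1$, with $\varepsilon=1/L$,*

$$P_L(z\mid x)=\prod_i B\big(z_i\mid s_i+\varepsilon w_i z_{c(i)}\big).\tag{4}$$

At $\varepsilon=0$, each factor in (4) is a Bernoulli distribution whose mean is a DNN activation. This gives the first theorem, whose proof also appears in Appendix A.

**Theorem 3.1 (Matching Probabilities; Li et al., 2024).** *For every unit $v$, uniformly over its copies $i$,*

$$P_L(z_i=1\mid x)\ \longrightarrow\ \sigma(p_v)=\sigma\Big(b_v+\sum_{\text{inputs } j\to v}w_{jv}x_j+\sum_{u\in \mathrm{pa}(v)}w_{uv}\,\sigma(p_u)\Big)\qquad\text{as }L\to\infty.$$

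By the same theorem, $\sigma(p_u)$ is the limiting probability that the latent parent $u$ is true, as in the original formulation.

For training, let $P_L(y\mid x)$ be the probability that the roots take the values $y$, with all hidden copies summed out. Weights are tied across copies, so this is a function of $\theta$. Appendix B proves the second theorem.

**Theorem 3.2 (Matching Gradients; Li et al., 2024).** *For all $x$, $y$ and $\theta$,*

$$\nabla_\theta\log P_L(y\mid x)\ \longrightarrow\ -\nabla_\theta C(\theta)\qquad\text{as }L\to\infty.$$

The minus sign, left implicit in the original statement, records that the likelihood is maximized while the loss is minimized.

## 4 Implications and Extensions

The proof also gives a rate. Appendix B exhibits a smooth function $\ell(\varepsilon,\theta)$ that equals $\log P_L(y\mid x)$ at $\varepsilon=1/L$ and $-C(\theta)$ at $\varepsilon=0$. Let $D$ be any partial derivative in $\theta$, of any order, and let $K$ be a compact set of parameters. The mean value theorem gives

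$$\sup_{\theta\in K}\big|D\log P_L(y\mid x)+DC(\theta)\big|\le\frac1L\,\max_{[0,1]\times K}|\partial_\varepsilon D\ell|.$$

Thus Hessians and all higher derivatives converge too. Likewise, inequality (5) below bounds the error in Theorem 3.1 by $O(1/L)$.

The latter rate cannot be improved. Take the chain $x\to h\to o$ with $x=0$, zero biases, and $w_{ho}=w\ne0$. Then $s_h=0$ and

$$s_o(\varepsilon)=\int_0^w\sigma(\varepsilon t)\,dt=\frac w2+\frac{w^2}{8}\,\varepsilon+O(\varepsilon^2),$$

so the output probability $\sigma(s_o(1/L))$ differs from $\sigma(w/2)$ by a quantity of exact order $1/L$.

Softmax outputs require no new argument. Condition (4) on exactly one root being true. Root $o$ is then the true one with probability $e^{s_o}/\sum_{o'}e^{s_{o'}}$. This is positive and smooth in $(\varepsilon,\theta)$, and at $\varepsilon=0$ it is the softmax output of the DNN. The class probabilities and the gradients of their logarithms therefore converge.

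Finally, Li et al. prove their theorems for the Markov network (2), but they also describe the forest as a Bayesian network, with logistic conditionals directed toward the outputs. Contrary to their Theorem A.1, these models can differ at finite $L$. In the chain above with $L=1$ and $e^w=3$, node $h$ is true with probability $4/6$ in the Markov network and $1/2$ in the Bayesian network. The limits are unaffected: Appendix C proves both theorems for the Bayesian network as well. That appendix is not needed for the main result.

## 5 Conclusion, Limitations, and Future Work

The tree-structured PGM of Li et al. has an explicit factorization directed away from its outputs, and the factors depend smoothly on $1/L$. Its agreement with the forward pass and with backpropagation follows by continuity at $0$.

Like the original theorems, ours concern a fixed architecture with sigmoid hidden units. The constants in our rates depend on the architecture, the weights and the input, and we have not determined how large $L$ must be as the depth grows. The verification of (4) also uses the fact that a function of a binary variable is affine. Finding an equally short argument for unbounded activations such as ReLU is a natural next step.

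## Appendix A: A Proof by Comparing Coefficients

**Proof of the Lemma.** The map $(s,w,\varepsilon)\mapsto\int_0^w\sigma(s+\varepsilon t)\,dt$ is smooth on $\mathbb R^3$, because its integrand is smooth. Each $s_v$ is built from this map and the linear functions $\beta_u$ of $\theta$ by finitely many sums and compositions, so it is smooth. At $\varepsilon=0$, recursion (3) is recursion (1), so $s_v(0)=p_v$.

Now let $\varepsilon=1/L$, and let $R(z)$ be the product in (4). It is a probability distribution, namely the one obtained by drawing the roots first and then each $z_i$ after $z_{c(i)}$. Since $z_{c(i)}$ is $0$ or $1$, the fundamental theorem of calculus gives

$$\log\big(1+e^{s_i+\varepsilon w_i z_{c(i)}}\big)=\log(1+e^{s_i})+m_i z_{c(i)},\qquad\text{where } m_i=\varepsilon\int_0^{w_i}\sigma(s_i+\varepsilon t)\,dt.$$

Hence, up to an additive term that does not depend on $z$,

$$\log R(z)=\sum_i\big(s_i z_i-m_i z_{c(i)}+\varepsilon w_i z_i z_{c(i)}\big).$$

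The quadratic terms are those of (2). A copy $k$ of $v$ is the child of exactly $L$ copies of each $u\in\mathrm{pa}(v)$, so the coefficient of the linear term $z_k$ is

$$s_k-\sum_{i:\,c(i)=k}m_i=s_v(\varepsilon)-L\varepsilon\sum_{u\in \mathrm{pa}(v)}\int_0^{w_{uv}}\sigma\big(s_u(\varepsilon)+\varepsilon t\big)\,dt=\beta_v,$$

by (3) and $L\varepsilon=1$. The linear terms are therefore also those of (2). So $R$ and $P_L(\cdot\mid x)$ are proportional probability distributions, and they are equal. ∎

**Proof of Theorem 3.1.** By (4), $P_L(z_i=1\mid x)=\mathbb E\,\sigma(s_i+\varepsilon w_i z_{c(i)})$. Since $|\sigma'|\le1$ and $p_v=s_v(0)$,

$$\big|P_L(z_i=1\mid x)-\sigma(p_v)\big|\le\big|s_v(1/L)-s_v(0)\big|+|w_i|/L.\tag{5}$$

The right side tends to $0$ uniformly in $i$, because $s_v$ is continuous and the DNN has finitely many weights. ∎

## Appendix B: A Proof of the Gradient by Continuity

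**Proof of Theorem 3.2.** In (4) the roots are drawn first, independently, with log-odds $s_o(1/L)$. Thus $\log P_L(y\mid x)=\ell(1/L,\theta)$ for all $\theta$, where

$$\ell(\varepsilon,\theta)=\sum_o\log B\big(y_o\mid s_o(\varepsilon)\big).$$

By the Lemma, $\ell$ is smooth jointly in $(\varepsilon,\theta)$, and $\ell(0,\theta)=-C(\theta)$ for all $\theta$. In particular $\nabla_\theta\ell$ is continuous, so

$$\nabla_\theta\log P_L(y\mid x)=\nabla_\theta\ell(1/L,\theta)\ \longrightarrow\ \nabla_\theta\ell(0,\theta)=-\nabla_\theta C(\theta).\qquad∎$$

## Appendix C: The Same Limits for the Bayesian Network

Let $Q_L$ be the Bayesian network on the forest of Section 3 in which a copy of $v$, given its parents, is true with probability $\sigma(S)$. Here

$$S=\beta_v+\sum_{u\in\mathrm{pa}(v)}w_{uv}\bar z_u,$$

and $\bar z_u$ is the average of its $L$ parents that are copies of $u$. The argument below is the classical one for Bernstein polynomials and their derivatives. Kearns and Saul (1998) used this kind of averaging in sigmoid belief networks with small weights.

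**Proposition C.1.** *Theorems 3.1 and 3.2 hold with $Q_L$ in place of $P_L$.*

**Proof.** The parents of a copy have disjoint ancestor trees, so they are independent. All copies of $v$ have isomorphic ancestor trees, so they are true with a common probability $q_v=\mathbb E\,\sigma(S)$. Let $\partial$ denote the derivative in one coordinate of $\theta$. We show by induction in topological order that

$$q_v\to\sigma(p_v)\qquad\text{and}\qquad\partial q_v\to\partial[\sigma(p_v)].$$

Suppose this holds for all $u\in\mathrm{pa}(v)$, which is vacuous if $\mathrm{pa}(v)$ is empty. The average $\bar z_u$ has mean $q_u$ and variance at most $1/(4L)$. Hence $\bar z_u\to\sigma(p_u)$ and $S\to p_v$ in probability, and bounded convergence gives $q_v\to\sigma(p_v)$.

The expectation $\mathbb E\,\sigma(S)$ is a finite sum. It depends on $\theta$ through the coefficients of $S$ and through the success probabilities of the individual parents, and it is affine in each of those probabilities. Let $S_u$ be $S$ with one chosen copy of $u$ set to $0$. By the chain rule and the symmetry among copies,

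$$\partial q_v=\mathbb E\Big[\sigma'(S)\Big(\partial\beta_v+\sum_u\bar z_u\,\partial w_{uv}\Big)\Big]+\sum_u\partial q_u\cdot L\,\mathbb E\big[\sigma(S_u+w_{uv}/L)-\sigma(S_u)\big].$$

Since $|S_u-S|\le|w_{uv}|/L$ and $\sigma''$ is bounded,

$$L\big[\sigma(S_u+w_{uv}/L)-\sigma(S_u)\big]=w_{uv}\sigma'(S)+O(1/L)$$

uniformly over configurations. Bounded convergence and the induction hypothesis now give

$$\partial q_v\to\sigma'(p_v)\Big(\partial\beta_v+\sum_u\sigma(p_u)\,\partial w_{uv}+\sum_u w_{uv}\,\partial[\sigma(p_u)]\Big)=\partial[\sigma(p_v)],$$

where the last equality is the derivative of (1). This completes the induction.

The roots lie in different trees, so

$$\log Q_L(y\mid x)=\sum_o\big(y_o\log q_o+(1-y_o)\log(1-q_o)\big).$$

Since $0<\sigma(p_o)<1$, the two limits just proved imply $\partial\log Q_L(y\mid x)\to-\partial C$. ∎
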